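# From Self-Attention to Mixed Logit: Choices Identify Five Types but Not Six

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of multinomial logits describes a population with several types of customers. A basic question is whether the types and their proportions are determined by how often each item is chosen from each slate. This was known for two types and open for any larger number. We show that the answer changes between five and six. Mixtures of $k\le5$ logits on more than $2k(2k-1)$ items are identifiable from slates of size at most $2k$, with no genericity or separation assumption. For every $k\ge6$, however many items there are, two different uniform mixtures agree on all slates. The proof starts from the observation of Ildiz et al. that an attention head is a logit rule weighted by token counts. Although a slate contains no repeated items, we show that agreement on slates forces agreement under arbitrary counts on all but $O(k^2)$ items. The remaining ambiguity is a problem in discrete tomography, whose smallest solutions we determine. We also find the order of the number of slates needed when $k\le5$, and show that ranked lists of bounded length cannot restore identifiability for all $k$.

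## 1 Introduction

In the multinomial logit model, a customer is offered a slate of items and picks one with probability proportional to its weight. Mixing several such models accounts for differences in taste, and mixtures can approximate any random utility model (McFadden and Train, 2000). The fitted components are usually read as customer segments. That reading is justified only if no other population would make the same choices.

Identifiability from choices is understood for two components. Chierichetti, Kumar and Tomkins (2018) proved it for uniform mixtures of two logits, and Zhao and Xia (2019) allowed arbitrary proportions. The extension to more components was raised by Chierichetti et al. and appears among the open problems of Tang (2020). The known counterexamples with $k$ components use slates of fewer than $2k$ items, so they leave the main question unanswered:

> **Q:** For a fixed number of types and sufficiently many items, do the choice probabilities on all slates determine the mixture?

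We answer it for every number of types, using an idea from the theory of transformers. Ildiz et al. (2024) showed that an attention head samples the next token from a *context-conditioned Markov chain* (CCMC), in which each token's base weight is multiplied by its count in the prompt. An average of $k$ heads is therefore a mixture of $k$ logits, and a slate is a prompt with no repeated token. When repetition is allowed, the output is a rational function of the counts, and its poles reveal the heads. Our task is to find how much of this function can be recovered from counts that are all zero or one.

Our results are as follows.

- **Slates simulate repetition (Sec 2).** Two mixtures of $k$ logits that agree on slates also agree when all but $(2k-1)^2$ items are given arbitrary counts.
- **A threshold between five and six (Sec 3).** On a large set of items, we characterize all pairs of mixtures with the same choice probabilities. Identifiability holds exactly when $k\le5$. More precisely, for $k\le k'$, a mixture of $k$ types can be confused with one of $k'$ types exactly when $k\ge4$ and $k'\ge6$.
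- **Coverage and finite samples (Sec 4).** For $k\le5$ and $n$ items, the smallest identifying family of slates of size at most $2k$ has $\Theta(n^{\lfloor\log_2 2k\rfloor})$ members. For bounded weights, samples from such a family recover the mixture at a polynomial rate.
- **The role of ranked lists (Sec 5).** If customers report their top $\ell$ items, identifiability still fails with $O(\ell^4)$ types, however many items there are.

## 2 Setup: Mixed Logit and Attention

**Notation.** The items are $[n]=\{1,\dots,n\}$. For a vector $\theta$ and a set $S$ of coordinates, $\theta_S$ is the subvector and $\theta(S)=\sum_{i\in S}\theta_i$. All measures have finite support. An *atom* of a signed measure is a point of nonzero mass.

### 2.1 Mixtures of Logits

A *type* is a vector $\theta\in\mathbb R_{>0}^n$, with proportional vectors regarded as the same type. A *$k$-mixture* is a probability measure $\mu$ on at most $k$ types. A *slate* is a nonempty set $S\subseteq[n]$. The choice probabilities are

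$$
p_\mu(i\mid S)=\sum_\theta\mu(\theta)\frac{\theta_i}{\theta(S)},\qquad i\in S. \tag{1}
$$

Two mixtures are *equivalent* if these probabilities agree on every slate. We call $k$-mixtures *identifiable* if equivalent $k$-mixtures are equal. The restriction $\mu|_J$ is the mixture obtained by deleting the coordinates outside $J$.

Equivalence can be checked on small slates.

**Lemma 2.1.** *Suppose that $\mu$ and $\mu'$ have at most $N$ types in total. If they agree on all slates of size at most $N$, then they are equivalent.*

### 2.2 Count-Weighted Choice

Fix the query token of a cross-attention head, and let $m_i$ be the number of times token $i$ occurs among the keys. Under their weight-tying assumption, Ildiz et al. (2024, Section 2) show that the head outputs $i$ with probability $m_i\theta_i/\langle m,\theta\rangle$. Here $\theta$ is the column of the base transition matrix that belongs to the query. A weighted average of heads thus outputs $i$ with probability

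$$
p_\mu(i\mid m)=\sum_\theta\mu(\theta)\frac{m_i\theta_i}{\langle m,\theta\rangle}. \tag{2}
$$

We take (2) as a definition for every nonzero $m\in\mathbb R^n_{\ge0}$. It reduces to (1) when $m$ is the indicator of a slate. With repetition allowed, identifiability follows from a standard partial-fraction argument.

**Lemma 2.2.** *Suppose that $\mu$ and $\mu'$ have at most $N$ types in total. If $p_\mu(\cdot\mid m)=p_{\mu'}(\cdot\mid m)$ for all integer count vectors with $1\le\sum_i m_i\le N$, then $\mu=\mu'$.*

### 2.3 Slates Simulate Repetition

Describe each item by its vector of weights under the $N$ types. These vectors lie in $\mathbb R^N$, so when there are many items, most are linear combinations of the others in many ways. The next theorem shows that this redundancy can replace actual copies.

**Theorem 2.3.** *Let $\mu,\mu'$ be equivalent mixtures with at most $N$ types in total, and let $n>N(N-1)$. There is a nonempty $T\subseteq[n]$ with $n-|T|\le(N-1)^2$ such that*

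$$
p_\mu(\cdot\mid m)=p_{\mu'}(\cdot\mid m)
$$

*for every nonzero $m\in\mathbb R_{\ge0}^n$ whose entries outside $T$ belong to $\{0,1\}$.*

The results of this section are proved in Appendix A.

## 3 Identifiability: When do choices reveal the types?

If $T=[n]$ in Theorem 2.3, then Lemma 2.2 gives $\mu=\mu'$. Otherwise, put $E=[n]\setminus T$. Offer a set $A\subseteq E$ and vary the counts on $T$. The poles of (2) reveal $\theta_T$ and the sum $\theta(A)$, up to a common scale. The residues reveal only averages of the individual weights in $A$. The following definition describes what these measurements miss.

**Definition 3.1.** A signed measure $\lambda$ on $\mathbb R^E$ is *balanced* if, for every $A\subseteq E$ and $s\in\mathbb R$,

$$
\sum_{x:\,x(A)=s}\lambda(x)=0
\qquad\text{and}\qquad
\sum_{x:\,x(A)=s}\lambda(x)\,x_i=0\quad\text{for all }i\in A.
$$

Given a nonempty $T$, normalize all types by $\theta(T)=1$. The *slice* of $\nu=\mu-\mu'$ at $\beta\in\mathbb R^T$ is the signed measure $x\mapsto\nu(\beta,x)$ on $\mathbb R^E$.

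**Theorem 3.2.** *Let $\mu,\mu'$ have at most $N$ types in total, and let $n>N(N-1)$. They are equivalent if and only if, for some nonempty $T$ with $n-|T|\le(N-1)^2$, every slice of $\mu-\mu'$ is balanced. In that case $\mu|_{T\cup\{j\}}=\mu'|_{T\cup\{j\}}$ for every item $j$.*

Thus two equivalent $k$-mixtures always coincide after $O(k^2)$ items are deleted. They need not coincide on all items.

**Example 3.3.** Give items $3,\dots,n$ weight one. To draw the weights of items 1 and 2, choose one of three pairs uniformly and assign its entries to the two items in random order.

| Mixture | Pairs | Pair sums | Number of types |
|---|---|---|---|
| $\mu_1$ | $(1,5),\ (3,4),\ (2,6)$ | $6,7,8$ | 6 |
| $\mu_1'$ | $(2,4),\ (1,6),\ (3,5)$ | $6,7,8$ | 6 |
| $\mu_2$ | $(2,2),\ (1,4),\ (3,3)$ | $4,5,6$ | 4 (for $n\ge3$) |
| $\mu_2'$ | $(1,3),\ (2,3),\ (2,4)$ | $4,5,6$ | 6 |

The mixtures $\mu_1$ and $\mu_1'$ have no type in common, yet they are equivalent. On a slate containing at most one of items 1 and 2, only the law of that item's weight matters. Under both mixtures this law is uniform on $\{1,\dots,6\}$. Now take a slate containing both items and $t$ others, and put $s=\theta_1+\theta_2$. Each of the other items is chosen with probability $\mathbb E[1/(s+t)]$. By symmetry, each of items 1 and 2 is chosen with probability $\frac12\mathbb E[s/(s+t)]$. The law of $s$ is the same under both mixtures, which proves equivalence. The same argument applies to $\mu_2$ and $\mu_2'$.

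These examples cannot be made smaller in any dimension.

**Lemma 3.4.** *A nonzero balanced measure has at least four atoms of each sign, and at least six atoms of one sign.*

A counting argument gives at least nine atoms, which already handles four types. Excluding five atoms of each sign requires more, and we do it by examining complex zeros of the Laplace transform. Together with Theorem 3.2, this gives our main result.

**Theorem 3.5.**

1. *Let $k\le5$ and $n>2k(2k-1)$. Two $k$-mixtures that agree on all slates of size at most $2k$ are equal.*
2. *Let $k\ge6$ and $n\ge2$. There are two distinct equivalent mixtures, each uniform on exactly $k$ types.*
3. *Let $k\le k'$ and $n>(k+k')(k+k'-1)$. Some $k$-mixture is equivalent to a different $k'$-mixture if and only if $k\ge4$ and $k'\ge6$.*

The proofs are in Appendix B. Part 2 shows that knowing the proportions does not help. Part 3 describes what happens when too many components are fitted. On enough items, a population with at most three types is still the only exact fit, whereas one with four types may also have an exact fit with six.

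## 4 Guarantees on Coverage and Finite Samples

A family of slates is *identifying* for $k$-mixtures if any two $k$-mixtures that agree on it are equal. For one type, this holds exactly when the co-occurrence graph of the family is connected, as in Theorem 3.4 of Ildiz et al. With more types, larger groups of items must occur together.

Fix $k\le5$ and put

$$
n_k=2k(2k-1)+1,\qquad q=\lfloor\log_2 2k\rfloor .
$$

For $n\ge n_k$, let $\mathcal D$ be the family of slates that have size at most $2k$ and contain at most $q$ items outside $[n_k]$.

**Theorem 4.1.** *The family $\mathcal D$ is identifying for $k$-mixtures. Conversely, in any identifying family, every set of $q$ items is contained in some slate, and some slate has at least $2k$ items. Hence the smallest identifying family of slates of size at most $2k$ has $\Theta(n^q)$ members.*

The number of slates is therefore quadratic in $n$ for two or three types, and cubic for four or five.

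For estimation, normalize by $\theta_1=1$. Let $\mathcal M_R$ be the set of $k$-mixtures with all weights in $[1/R,R]$. Let $W$ be the Wasserstein-1 distance with cost $\|\theta-\theta'\|_\infty$. Observe $M$ independent choices from each slate of $\mathcal D$. Let $\hat\mu\in\mathcal M_R$ minimize the largest deviation between its choice probabilities and the observed frequencies.

**Corollary 4.2.** *There are $C,\gamma>0$, depending only on $k$ and $R$, such that for every $\mu\in\mathcal M_R$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
W(\hat\mu,\mu)\le C\left(\frac{\log(n/\delta)}{M}\right)^{\gamma}.
$$

The types may be arbitrarily close and their proportions arbitrarily small. Both results are proved in Appendix C. For $k\ge6$ and large $R$, Example 3.3 rules out any estimator that is consistent on $\mathcal M_R$.

## 5 The Role of Ranked Lists

A natural remedy for non-identifiability is to ask for second and third choices. To produce a *top-$\ell$ list* from $S$, a customer of a fixed type chooses an item, removes it, and continues until $\min(\ell,|S|)$ items have been chosen. No fixed $\ell$ suffices for all numbers of types.

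**Theorem 5.1.** *For every $\ell\ge1$ and $n\ge3$, there are two distinct mixtures, with at most $9(\ell+2)^4$ types in total, whose top-$\ell$ lists have the same law on every slate.*

The proof, in Appendix D, again treats probabilities as rational functions of a count. Types on a planar grid are far more numerous than the poles they produce, so some combination of them cancels.

## 6 Related Work

**Mixed logit from choices.** Chierichetti, Kumar and Tomkins (2018) reconstruct uniform mixtures of two logits from slates of size two and three, with linearly many adaptive queries or quadratically many non-adaptive ones. Zhao and Xia (2019) prove identifiability of arbitrary 2-mixtures on $n\ge4$ items from slates of size at most four. For $k=2$, their bound on $n$ is better than ours. Tang (2020) and Zhang et al. (2022) prove generic identifiability for two types. To our knowledge, for no $k\ge3$ was it known whether all $k$-mixtures on a large set of items are identifiable from choices.

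**Earlier obstructions.** Zhao, Piech and Xia (2016) show that even full rankings fail to identify $k$-mixtures when $n\le2k-1$. Zhao and Xia adapt the construction to slates of size at most $2k-1$, and the slate-size bound in Theorem 4.1 is theirs. Mixtures of two deterministic rankings can also have identical choice probabilities (Fishburn, 1998). Such rankings are limits of logits with diverging weight ratios, and lie outside the model considered here. Example 3.3 has bounded weights and works for all slates and all $n$.

**Richer observations.** Oh and Shah (2014) learn mixtures from several comparisons made by the same customer. Fox et al. (2012) identify random-coefficient logits through continuously varying covariates. The counts in (2) act like such covariates, and Theorem 2.3 obtains their variation from the presence or absence of items alone.

**Attention models.** The count-weighted formula and the co-occurrence criterion for one head are taken from Ildiz et al. (2024). They do not consider mixtures. In their setting, our results say that any number of averaged heads can be identified from prompts with repeated tokens, while prompts without repetition identify at most five in the worst case.

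**Techniques.** Deriving identifiability from linear independence is classical (Yakowitz and Spragins, 1968). Balanced measures are a variant of the switching components of discrete tomography (Heppes, 1956; Hajdu and Tijdeman, 2001), with an added first-moment condition. Example 3.3 follows the usual construction there: its signed atoms are the terms of $xy(1-x)(1-y)(x-y)(x^r-y^r)$ for $r=3$ and $r=1$. Lemma A.2 is in the spirit of the polynomial method on the cube (Alon and Füredi, 1993). The fact that a measure with few atoms is determined by marginals of logarithmic size is familiar from population recovery (Wigderson and Yehudayoff, 2016).

## 7 Discussion

Treating a slate as a prompt without repetition reduces identifiability of mixed logit to a question about balanced measures, and the answer is that five types are identifiable and six are not.

Together with earlier work, Theorem 3.5 decides all but finitely many pairs $(k,n)$. We do not settle $k\in\{3,4,5\}$ with $2k\le n\le2k(2k-1)$, where it is natural to ask whether $2k$ items already suffice. Our proof also gives no explicit value for the exponent in Corollary 4.2. Finally, the largest number of types identifiable from top-$\ell$ lists remains unknown for $\ell\ge2$.

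## A Proofs for Section 2

Write $\nu=\mu-\mu'=\sum_{r=1}^Nc_r\delta_{\theta^r}$, adding terms with coefficient zero if necessary. Define

$$
z_j=(\theta_j^1,\dots,\theta_j^N),\qquad z(m)=\sum_jm_jz_j,\qquad
P_i(x)=\sum_{r=1}^Nc_r\theta_i^r\prod_{r'\ne r}x_{r'} .
$$

Each $P_i$ is a polynomial on $\mathbb R^N$ of degree at most $N-1$. Clearing denominators in (2) gives

$$
p_\mu(i\mid m)-p_{\mu'}(i\mid m)=\frac{m_i\,P_i(z(m))}{\prod_r\langle m,\theta^r\rangle}. \tag{3}
$$

### A.1 Supplementary Lemmas

**Lemma A.1.** *Let $f_1,\dots,f_h$ be nonconstant, pairwise non-proportional real affine functions. If $\sum_ja_j/f_j=0$ on a nonempty open set, then every $a_j$ is zero.*

**Proof.** The polynomial $\sum_ja_j\prod_{j'\ne j}f_{j'}$ vanishes identically. The hyperplanes $\{f_j=0\}$ are distinct, so each contains a point lying on none of the others. Evaluating at that point gives $a_j=0$. ∎

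**Lemma A.2.** *Let $(z_j)_{j\in T}$ be a finite family in a finite-dimensional real vector space $U$. Suppose that every proper subspace of $U$ omits $z_j$ for at least $d$ indices $j$. If a polynomial $P$ on $U$ has degree at most $d$ and vanishes at $\sum_{j\in S}z_j$ for every $S\subseteq T$, then $P=0$.*

**Proof.** We use induction on $d$. The empty sum gives $P(0)=0$, which settles the case of constant $P$, and in particular $d=0$.

Suppose that $P$ is nonconstant. The directions along which its derivative vanishes identically form a proper subspace, so some $z_j$ lies outside it. Put $Q(u)=P(u+z_j)-P(u)$. If $Q$ were zero, then $P$ would be periodic, and hence constant, on every line parallel to $z_j$. Thus $Q\ne0$.

However, $Q$ has degree at most $d-1$ and vanishes at every subset sum of the family indexed by $T\setminus\{j\}$. Every proper subspace omits at least $d-1$ members of that family. The induction hypothesis gives $Q=0$, a contradiction. ∎

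### A.2 Proof of Lemma 2.1

Fix $i$ and set $m_i=1$. On zero-one values of the other counts, $P_i(z(m))$ coincides with a multilinear polynomial of degree at most $N-1$. By (3), this polynomial vanishes whenever at most $N-1$ of its variables equal one. If it were nonzero, it would be nonzero at the indicator of an inclusion-minimal monomial with nonzero coefficient. It is therefore zero, and (3) gives agreement on every slate. ∎

### A.3 Proof of Lemma 2.2

By (3), the polynomial $m\mapsto P_1(z_1+z(m))$ vanishes at every nonnegative integer vector with sum at most $N-1$. All its forward differences of order at most $N-1$ vanish at the origin, so it is zero by Newton's formula. Normalize types by $\theta([n])=1$. Then

$$
\sum_\theta\frac{\nu(\theta)\,\theta_1}{\langle m,\theta\rangle}=0
$$

on the open positive orthant. Distinct normalized types give non-proportional denominators, so Lemma A.1 yields $\nu=0$. ∎

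### A.4 Proof of Theorem 2.3

Start with $T=[n]$. While some proper subspace of $\operatorname{span}\{z_j:j\in T\}$ omits fewer than $N$ members of the family, delete the omitted items from $T$.

Each round lowers the dimension and deletes at most $N-1$ items. There are at most $N$ rounds, so $T$ remains nonempty because $n>N(N-1)$. Since every $z_j$ is nonzero, the final span $U$ has positive dimension. There were therefore at most $N-1$ rounds, and $n-|T|\le(N-1)^2$. Every proper subspace of $U$ now omits at least $N$ members of $(z_j)_{j\in T}$.

Fix $A\subseteq[n]\setminus T$ and $i\in A\cup T$. Put $z_A=\sum_{j\in A}z_j$. We claim that

$$
P_i(z_A+u)=0\qquad\text{for all }u\in U. \tag{4}
$$

If $i\in A$, apply (3) to the slates $A\cup S$ with $S\subseteq T$. The polynomial in (4) vanishes at all subset sums, and Lemma A.2 proves the claim.

If $i\in T$, apply (3) to the slates $A\cup\{i\}\cup S$ with $S\subseteq T\setminus\{i\}$. Lemma A.2, with $d=N-1$ and the family indexed by $T\setminus\{i\}$, shows that $P_i(z_A+z_i+u)=0$ on $U$. As $z_i\in U$, this is (4).

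Now let $m$ be as in the theorem, and let $A$ be its support outside $T$. Then $z(m)\in z_A+U$. For each $i$, either $m_i=0$ or $i\in A\cup T$. In both cases the right side of (3) is zero. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Suppose that the mixtures are equivalent. Take $T$ from Theorem 2.3 and normalize by $\theta(T)=1$. For $A\subseteq E$, $i\in A\cup T$ and $m_T\in\mathbb R_{>0}^T$, that theorem gives

$$
\sum_\theta\frac{\nu(\theta)\,\theta_i}{\theta(A)+\langle m_T,\theta_T\rangle}=0 .
$$

Group the terms by $(s,\beta)=(\theta(A),\theta_T)$. Since the entries of each $\beta$ sum to one, different groups have non-proportional denominators. Lemma A.1 gives

$$
\sum_{\theta:\ \theta(A)=s,\ \theta_T=\beta}\nu(\theta)\,\theta_i=0
\qquad\text{for all } s,\ \beta \text{ and } i\in A\cup T. \tag{5}
$$

For $i\in T$, the factor $\theta_i=\beta_i$ is a positive constant, so (5) is the first condition of Definition 3.1. For $i\in A$, it is the second. Thus every slice is balanced.

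Conversely, balanced slices give (5). For a slate $S$ and $i\in S$, take $A=S\setminus T$. The denominator $\theta(S)=s+\beta(S\cap T)$ is constant on each group. Dividing (5) by it and summing over groups gives $p_\mu(i\mid S)=p_{\mu'}(i\mid S)$.

The last assertion is the first condition of Definition 3.1 for $A=\{j\}\setminus T$. ∎

### B.2 Proof of Lemma 3.4

**Step 1: Reduction to a minimal marginal.** Let $\lambda\ne0$ be balanced. Choose an inclusion-minimal set of coordinates on which its marginal is nonzero. This marginal is balanced. It has no more atoms of either sign than $\lambda$, because each of its atoms is the image of an atom of the same sign. It therefore suffices to treat the marginal.

We may thus assume that $\lambda$ lives on $\mathbb R^d$ and that all its proper marginals vanish. Definition 3.1 forces marginals on at most one coordinate to vanish, so $d\ge2$.

**Step 2: Counting levels.** Partition the atoms into *levels* according to the value of $x_1+\dots+x_d$. Each level has total mass zero and vanishing first moments. In particular, it contains both signs. It has at least three atoms, since two atoms of opposite mass with vanishing first moments would coincide.

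There are at least $d+1$ levels. To see this, consider

$$
F(\xi)=\sum_x\lambda(x)e^{\langle\xi,x\rangle}.
$$

This function is not identically zero, and it vanishes whenever a coordinate of $\xi$ is zero. Choose a real $\xi$ with distinct coordinates and $F(\xi)\ne0$. Then $t\mapsto F(\xi_1-t,\dots,\xi_d-t)$ is a nonzero real exponential sum with at most one term per level. It vanishes at the $d$ points $\xi_1,\dots,\xi_d$. By Rolle's theorem and induction, a nonzero real exponential sum with $h$ terms has at most $h-1$ real zeros. This proves the claim.

Suppose now that the lemma fails. After changing the sign of $\lambda$ if necessary, one of the following holds:

- (a) there are at most three negative atoms;
- (b) there are at most five atoms of each sign.

In both cases there are at most three levels. Hence $d=2$ and there are exactly three levels, with sums $s_0<s_1<s_2$.

**Step 3: Relations between the levels.** For $j=0,1,2$, define the entire function

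$$
G_j(\zeta)=\sum_{x:\,x_1+x_2=s_j}\lambda(x)e^{\zeta x_1}.
$$

Atoms on one level have distinct first coordinates, so the terms of $G_j$ correspond exactly to the atoms of level $j$. Put $a=s_2-s_1$ and $b=s_2-s_0$, so that $0<a<b$. The identities $F(\zeta,0)=0$ and $F(0,-\zeta)=0$ read

$$
G_0+G_1+G_2=0,\qquad e^{b\zeta}G_0+e^{a\zeta}G_1+G_2=0. \tag{6}
$$

In case (a), each level has exactly one negative atom. This atom is the barycenter of the positive atoms on its level and carries the opposite total mass. Strict convexity of the exponential gives $G_j(1)>0$ for all $j$, contradicting (6).

It remains to exclude (b). There are at most ten atoms, so at least two levels have exactly three atoms, and no level has more than four. Solving (6) gives the following identities of meromorphic functions:

$$
\frac{G_0}{e^{a\zeta}-1}=-\frac{G_1}{e^{b\zeta}-1}=\frac{G_2}{e^{a\zeta}\,(e^{(b-a)\zeta}-1)}. \tag{7}
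$$

**Step 4: A level with three atoms has only double zeros on the imaginary axis.** Let the first coordinates of such a level be $u<v<w$. Its mass and first moment vanish, so its function is a nonzero multiple of $e^{v\zeta}H(\zeta)$, where

$$
H(\zeta)=\alpha e^{(u-v)\zeta}+(1-\alpha)e^{(w-v)\zeta}-1,\qquad \alpha=\frac{w-v}{w-u}\in(0,1).
$$

We have $H(0)=H'(0)=0$ and $H''(0)>0$. If $\zeta_0$ is purely imaginary and $H(\zeta_0)=0$, then a strict convex combination of two complex numbers of modulus one equals one. Both numbers must equal one. Hence $H(\zeta+\zeta_0)=H(\zeta)$, and the zero at $\zeta_0$ has order exactly two.

Consequently, if levels $j$ and $j'$ both have three atoms, then $G_j/G_{j'}$ has even order at every point of the imaginary axis.

**Step 5: The only remaining configuration.** Put $(g_0,g_1,g_2)=(a,b,b-a)$. By (7), the quotient $G_j/G_{j'}$ equals

$$
\frac{e^{g_j\zeta}-1}{e^{g_{j'}\zeta}-1}
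$$

times an entire function with no zeros. If $g_j>g_{j'}$, this has a simple zero at $\zeta=2\pi\sqrt{-1}/g_j$. By Step 4, two levels with three atoms must therefore satisfy $g_j=g_{j'}$. Since $b$ exceeds both $a$ and $b-a$, these are levels 0 and 2, and $b=2a$. Now (7) becomes

$$
G_2=e^{a\zeta}G_0,\qquad G_1=-(1+e^{a\zeta})G_0 .
$$

Let $u<v<w$ be the exponents of $G_0$. Its three coefficients are nonzero and sum to zero, so no two of them sum to zero. Hence no cancellation occurs in $G_1$, whose set of exponents is exactly

$$
\{u,v,w\}\cup\{u+a,v+a,w+a\}.
$$

This union has at most four elements, so the two sets share at least two. Neither $u$ nor $w+a$ can be shared, which forces $v=u+a$ and $w=v+a$. Up to one common factor, the masses on the three levels are therefore

$$
(1,-2,1),\qquad(-1,1,1,-1),\qquad(1,-2,1).
$$

Six of these have the same sign, contradicting (b). ∎

### B.3 Proof of Theorem 3.5

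We begin with part 3. Suppose that a $k$-mixture $\mu$ is equivalent to a different $k'$-mixture $\mu'$. By Theorem 3.2 with $N=k+k'$, their difference has a nonzero balanced slice. This slice has at most $k$ positive atoms and at most $k'$ negative atoms. As $k\le k'$, Lemma 3.4 gives $k\ge4$ and $k'\ge6$. Conversely, $\mu_2$ and $\mu_2'$ from Example 3.3 serve for all such $k,k'$.

Part 1 follows from Lemma 2.1 and part 3 with $k'=k$.

For part 2, take $\mu_1$ and $\mu_1'$. Add the same $k-6$ new types to both, and give every type mass $1/k$. The difference of the resulting mixtures is $\frac6k(\mu_1-\mu_1')$, so they are distinct and equivalent. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Sufficiency.** Suppose that $\mu$ and $\mu'$ agree on $\mathcal D$. Let $J$ consist of $[n_k]$ and at most $q$ further items. Every slate in $J$ of size at most $2k$ belongs to $\mathcal D$, so Theorem 3.5 gives $\mu|_J=\mu'|_J$. Under the normalization $\theta_1=1$, every marginal of $\nu=\mu-\mu'$ on at most $q$ coordinates therefore vanishes.

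If $\nu\ne0$, take a nonzero marginal on a minimal set of coordinates. Its dimension $d$ is at least $q+1$. By minimality, every axis-parallel line that meets its support meets it at least twice.

A nonempty subset of $\mathbb R^d$ with this property has at least $2^d$ points. Indeed, its last coordinate takes at least two values, and each nonempty section has the same property in dimension $d-1$. Thus $\nu$ has at least $2^{q+1}>2k$ atoms, which is impossible.

**Co-occurrence.** Suppose that a set $B$ of $q$ items lies in no slate of the family. Give all items outside $B$ weight one. Draw $\theta_B$ uniformly from the vectors in $\{1,2\}^B$ with an even number of twos under $\mu$, and with an odd number under $\mu'$. These mixtures are distinct and have $2^{q-1}\le k$ types each. If a slate $S$ omits an item of $B$, then $\theta_S$ has the same law under both. The family is therefore not identifying.

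**Slate size.** We recall the construction of Zhao, Piech and Xia. Take types $(a_r,1,\dots,1)$ with $0<a_1<\dots<a_{2k}$, and put

$$
g(a)=\prod_{t=1}^{2k-2}(a+t),\qquad c_r=\frac{g(a_r)}{\prod_{r'\ne r}(a_r-a_{r'})}.
$$

The sum $\sum_rc_rf(a_r)$ is a divided difference of $gf$ of order $2k-1$. It vanishes when $gf$ is a polynomial of degree at most $2k-2$. This covers constants, $1/(a+t)$ and $a/(a+t)$ for $1\le t\le2k-2$, and hence all choice probabilities on slates of size below $2k$. The $c_r$ alternate in sign and sum to zero. Their normalized positive and negative parts are distinct $k$-mixtures that agree on those slates.

Finally, $|\mathcal D|=O(n^q)$, while covering all $q$-sets by slates of size at most $2k$ requires at least $\binom nq/\binom{2k}q$ slates. ∎

### C.2 Proof of Corollary 4.2

We use the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C_0|f|^\alpha$ for some $C_0,\alpha>0$.

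Put

$$
\Delta(\mu,\mu')=\max_{i\in S\in\mathcal D}|p_\mu(i\mid S)-p_{\mu'}(i\mid S)|.
$$

For fixed $n$, parametrize each mixture in $\mathcal M_R$ by $k$ proportions and $k$ weight vectors. Then $\Delta$ and $W$ are continuous semialgebraic functions on a compact semialgebraic set, since $W$ is the value of a finite transportation problem. By Theorem 4.1, $\Delta=0$ implies $W=0$. Therefore

$$
W\le C_0\Delta^\alpha. \tag{8}
$$

As $\Delta\le1$, we can choose $C_0$ and $\alpha$ to work for the finitely many $n$ between $n_k$ and $n_k+k^2$.

The same constants work for all larger $n$. For each pair consisting of a type of $\mu$ and a type of $\mu'$, choose an item at which their $\ell_\infty$ distance is attained. Restrict both mixtures to $[n_k]$ and these at most $k^2$ items. All transportation costs are unchanged, so $W$ is unchanged, while $\Delta$ cannot increase. This proves (8) in general.

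By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every observed frequency is within

$$
\eta=\sqrt{\frac{\log(4k|\mathcal D|/\delta)}{2M}}
$$

of its mean. On this event, the definition of $\hat\mu$ gives $\Delta(\hat\mu,\mu)\le2\eta$. Since $|\mathcal D|=O(n^3)$, inequality (8) proves the corollary with $\gamma=\alpha/2$. ∎

## D Proof for Section 5

**Proof of Theorem 5.1.** Put $L=3(\ell+2)^2$, and consider the $L^2$ distinct types $(a,b,1,\dots,1)$ with $a,b\in[L]$.

Take a list of length $\ell$ from a slate containing $t$ items other than 1 and 2. Its *pattern* records, for each of items 1 and 2, whether the item is absent, is offered but unlisted, or occupies a given position. There are at most $(\ell+2)^2$ patterns. For a fixed pattern, the probability of the list under type $(a,b,1,\dots,1)$ is

$$
f_{a,b}(t)=\frac{\kappa}{\prod_{j=1}^{\ell}(t+h_j)}.
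$$

Here $\kappa\in\{1,a,b,ab\}$, and $t+h_j$ is the total weight on offer before the $j$-th choice. The $h_j$ are strictly decreasing integers in $(-\ell,2L]$ and do not depend on $t$. By partial fractions, $f_{a,b}$ lies in the span of the $2L+\ell$ functions $1/(t+h)$ with $h$ an integer in that range.

Requiring $\sum_{a,b}c_{a,b}f_{a,b}\equiv0$ for every pattern thus imposes at most

$$
(\ell+2)^2(2L+\ell)<L^2
$$

homogeneous linear equations. They have a nonzero solution $c$, which does not depend on $n$.

The same $c$ annihilates the probabilities of shorter lists. For the pattern of a shorter list, the corresponding signed sum is again a rational function of $t$. Summing over extensions to length $\ell$ shows that it vanishes at every integer $t\ge\ell$, so it vanishes identically. This covers slates with fewer than $\ell$ items.

Finally, summing over all lists from one slate gives $\sum_{a,b}c_{a,b}=0$. The positive and negative parts of $c$, divided by their common total mass, are the required mixtures. They have at most $L^2=9(\ell+2)^4$ types in total. ∎
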